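# The Price of Learning a Metric One Feature at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

COMET learns a positive definite (PD) metric by minimizing $f(W)-\alpha\log\det W$, changing one row and column of the $d\times d$ matrix $W$ per step. When the smallest eigenvalue of the optimum is of order $\alpha$, its iteration bound grows like $1/\alpha$. We determine how far this dependence can be improved.

Let $f$ be $\beta$-strongly convex and $L$-smooth, and let $K=G/\sqrt{\alpha\beta}$, where $G$ bounds the gradient and curvature of $f$ on the initial sublevel set. We construct $d-1$ triplets and a starting point, with $L/\beta\le9$ and arbitrarily large $K$, for which every sequence of row-column updates with sufficient decrease needs $\Omega(dK)$ steps. Every sequence that merely stays in the initial sublevel set needs $\Omega(d\sqrt K)$ steps. These bounds hold even if the optimum is known in advance.

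For bounded $L/\beta$, both bounds are tight up to logarithms. A closed-form randomized update, with the same order of cost per step as dense COMET, halves the expected error every $\tilde O(dK(L/\beta)^2)$ steps from any PD start. A path of $\tilde O(d\sqrt K)$ updates to the optimum always exists inside the sublevel set. The optimal barrier dependences for the two classes are therefore $\alpha^{-1/2}$ and $\alpha^{-1/4}$.

**Keywords:** Metric learning, Block-coordinate descent, Lower bounds, Log-determinant barrier

## 1. Introduction

Learning a Mahalanobis metric is a convex problem over the PD cone, and projecting onto that cone requires an eigendecomposition. Atzmon, Shalit and Chechik (2015) avoid projections by updating the row and column of one feature at a time. Their method, COMET, uses a log-determinant barrier of weight $\alpha$ and stays in the cone at a cost of $O(d^2)$ per step.

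The barrier biases the solution, so one would like $\alpha$ to be small. When the data push against the boundary of the cone, however, the smallest eigenvalue of the optimum is of order $\alpha$. The barrier then has curvature of order $1/\alpha$, and the iteration bound for COMET inherits this factor. Proximal gradient descent needs only $O((L/\beta)\log(1/\epsilon))$ eigendecompositions, whatever the value of $\alpha$. Is the slowdown caused by the analysis, by the gradient direction, or by updating one feature at a time?

This paper separates the three causes. For the step sizes covered by the original analysis, the factor $1/\alpha$ is real. A different row-column direction reduces it to $\alpha^{-1/2}$ up to logarithms, globally and without momentum. No row-column method with sufficient decrease has a better worst-case exponent, whatever its line search or order of features. If steps may overshoot freely within the initial sublevel set, the shortest possible path has worst-case length of order $\alpha^{-1/4}$, again up to logarithms. The last two lower bounds keep their exponents even if each step may rewrite the whole matrix except for one entry and its mirror image.

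## 2. Related work

Row-column updates with a barrier were used for semidefinite programming by Wen et al. (2009). Atzmon et al. (2015) derive a linear rate from the overlapping-block theory of Richtárik and Takáč (2013). They shift the matrix by $\kappa I$, and their iteration bound contains the term $d^2\alpha/(\beta\kappa^2)$. The shift preserves the optimum $W^*$ only if $\kappa\le\lambda_{\min}(W^*)$. Momentum takes the square root of such condition numbers for globally smooth objectives (Lee and Sidford, 2013), but momentum iterates are not row-column updates and need not stay in the cone.

Known lower bounds for coordinate methods concern a fixed update rule (Sun and Ye, 2016), or methods restricted by a span or obliviousness assumption (Lee and Sidford, 2013; Arjevani and Shamir, 2016). Ours constrain only the path of the iterates. The slow direction in our example resembles that of a Gibbs sampler for a strongly correlated Gaussian (Roberts and Sahu, 1997).

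Our algorithm is a proximal coordinate step on a square factor of $W$ (Burer and Monteiro, 2003). For diagonally constrained linear programs over the cone, Erdogdu et al. (2018) prove that factored coordinate updates converge sublinearly to stationary points, and linearly near optima with quadratic decay. The geometry of the factor is the Bures–Wasserstein geometry (Bhatia et al., 2019). Han et al. (2021) and Li et al. (2026) compute Hessian condition numbers in this geometry at the optimum, and a local $\alpha^{-1/2}$ rate for full gradient steps can be read from their formulas. Our rate is global and holds for single-feature steps, so the proof must also control the saddle regions of the factored objective.

Three ingredients are borrowed. Comparing coordinate steps with an optimal transport direction follows Lavenant and Zanella (2024). The principle that a slowly improving method stays localized is from Jin et al. (2018). The last inequality of Lemma 4 is from Ge et al. (2017).

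## 3. The learning setup

Let $d\ge2$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $Z_-\succeq0$ for the negative part of a symmetric matrix $Z$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We minimize

$$F(W)=f(W)-\alpha\log\det W,\qquad W\succ0,$$

where $\alpha>0$ and $f$ is $\beta$-strongly convex with $L$-Lipschitz gradient on the symmetric matrices. This covers the squared-hinge and logistic triplet losses with the regularizer $\frac\beta2\|W\|^2$. The minimizer satisfies $\nabla f(W^*)=\alpha W^{*-1}$. We write $\delta(W)=F(W)-F(W^*)$.

Given a start $W_0\succ0$, let $\mathcal L=\{W\succ0:F(W)\le F(W_0)\}$, which is compact and convex. Define

$$g=\max_{\mathcal L}\|\nabla f\|_{\rm op},\quad B=\max_{\mathcal L}\|W\|_{\rm op},\quad G=g+12LB,\quad \omega=\sqrt{\alpha\beta},\quad K=G/\omega .$$

Optimality gives $\alpha\le gB$, and hence $K\ge6$. For $\alpha\le1$, every $W\in\mathcal L$ satisfies $f(W)\le f(W_0)+\operatorname{tr}(W_0^{-1}W)$. So for fixed $f$ and $W_0$, the constant $G$ stays bounded as $\alpha\to0$, and $K=O(\alpha^{-1/2})$.

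A *row-column path* is a sequence of PD matrices $W_0,W_1,\dots$ in which consecutive matrices differ only in one row and the corresponding column. A path is *bounded* if it stays in $\mathcal L$. It has *$\theta$-sufficient decrease*, for $0<\theta\le1$, if every step $W\to W^+$ satisfies

$$F(W)-F(W^+)\ \ge\ \theta\left[F(W)-F\!\left(\tfrac{W+W^+}{2}\right)\right]\ \ge\ 0 .$$

That is, a step gains at least a fraction $\theta$ of what half the step would gain. Exact line search and exact block minimization have $\theta=1$. By convexity, Armijo steps with parameter $c$ have $\theta=\min(1,2c)$.

## 4. A hard set of triplets: Lower bounds

Let $u=(1,\dots,1)^\top/\sqrt d$, and let $q_1,\dots,q_{d-1}$ be an orthonormal basis of $u^\perp$. Take the triplets $(q,p^+,p^-)=(q_i,-q_i,q_i)$, with $\beta=1$ and $\alpha\le1/16$. Then

$$f(W)=\sum_i l(q_i^\top Wq_i)+\tfrac12\|W\|^2,$$

where $l(x)$ is $1+2x$, $[1+2x]_+^2$ or $\log(1+e^{2x})$. These are the three losses of Atzmon et al., since the hinge loss of these triplets is affine on the cone. In each case we may take $L=9$.

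The optimality condition gives

$$W^*=s\,uu^\top+\kappa(I-uu^\top),\qquad s=\sqrt\alpha,\qquad \alpha/\kappa=l'(\kappa)+\kappa\in[1,13].$$

The condition number $\chi=s/\kappa$ therefore lies between $\alpha^{-1/2}$ and $13\alpha^{-1/2}$.

**Theorem 1.** *For this instance, suppose $u^\top W_0u\le s/4$ and $\delta(W_0)\le r\alpha$, where $r\ge1$. Let $W_0,\dots,W_N$ be a row-column path with $\delta(W_N)\le\alpha/8$.*

*(a) If the path is bounded, then $N+d\gtrsim d\sqrt\chi/r$.*

*(b) If it has $\theta$-sufficient decrease, then $N\gtrsim\theta d\chi/r^3$.*

*(c) If each step decreases $F$ by at least $\frac{\alpha}{8\kappa^2}\|W^+-W\|^2$, then $N\gtrsim d\chi^2/r$.*

*Suppose instead that each step is an arbitrary change of a PD matrix that leaves at least one entry unchanged. Then (a) holds with the conclusion $N\gtrsim\sqrt{\chi/d}/r$, and (b) with $N\gtrsim\theta\chi/(dr^3)$.*

The proof is in Appendix B. The bounds hold for each path, so they cover every outcome of a randomized method.

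**Starting points.** The start $W^*-\frac34s\,uu^\top$ has gap $\alpha(\log4-\frac{15}{32})<\alpha$, so it qualifies with $r=1$. The start $\kappa I$ has gap at most $\alpha\log\chi$, so it qualifies with $r=\log\chi$. For both, $\mathcal L$ lies within distance $O(1)$ of $W^*$. Hence $1\le G\lesssim1$ and $K=\Theta(\chi)=\Theta(\alpha^{-1/2})$, uniformly in $d$.

Multiplying the data by $\sqrt\kappa$ and $\beta$ by $\kappa^2$ rescales $W$ by $1/\kappa$ and preserves $K$ and $L/\beta$. This turns the second start into $I$, the initialization of COMET.

**Gradient steps.** If $M$ bounds the block curvature, a block gradient step of size at most $1/M$ decreases $F$ by at least $\frac M2\|W^+-W\|^2$. Any such bound that is valid at $W^*$ has $M\ge\alpha(W^{*-1})_{kk}^2\ge\alpha/(4\kappa^2)$. Part (c) thus shows that the factor $1/\alpha$ cannot be removed for these step sizes.

## 5. Learning a PD metric at the optimal rate: Factor steps

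Write $W=V^\top V$. Changing column $k$ of $V$ changes only row and column $k$ of $W$. Algorithm 1 takes a gradient step for $f$ in that column and treats the barrier exactly. The result can be written without $V$.

**Algorithm 1** (Factor steps)

1. **input:** $W\succ0$, its inverse, and a step size $\eta$.
2. **repeat**
3. Pick a uniformly random feature $k$, independently of the past.
4. Set $z=\nabla f(W)e_k$, $\ \sigma=(W^{-1})_{kk}$ and $\zeta=1-\eta z_k$.
5. Set $\tau=\frac12\big(\zeta+\sqrt{\zeta^2+4\eta\alpha\sigma}\big)$ and $\nu=\eta\alpha(1+\zeta/\tau)$.
6. With $P=I-\eta ze_k^\top$, set $W\leftarrow P^\top WP+\nu e_ke_k^\top$.
7. Update $W^{-1}$ by the Woodbury identity.

Off the diagonal, the step direction is $-W\nabla f(W)e_k$. No test of positive definiteness is needed.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For any $f$, $\alpha$ and $W_0$ as in Section 3, put $\Lambda=\log(C_0dKL/\beta)$ and $\eta=1/(C_0\Lambda G)$. Then Algorithm 1 produces a row-column path with $1$-sufficient decrease, and*

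$$\mathbb E\,\delta(W_{jN})\le2^{-j}\delta(W_0)\quad(j=1,2,\dots)\qquad\text{for some }N\lesssim dK(L/\beta)^2\Lambda^7 .$$

The proof is in Appendix C. It remains valid if $G$ is replaced throughout by an upper bound. It needs neither a shift nor a lower bound on $\lambda_{\min}(W_0)$.

## 6. Walking inside a sublevel set: Shortest paths

Theorem 1(a) also has a matching upper bound.

**Theorem 3.** *For any $f$, $\alpha$ and $W_0$ as in Section 3, there is a bounded row-column path from $W_0$ to $W^*$ of length*

$$O\!\left(d\sqrt K\,\log\frac{dK\,(L+\alpha\|W_0^{-1}\|_{\rm op}^2)}{\beta}\right).$$

The proof is in Appendix D. This is an existence statement: the construction uses $W^*$, and $F$ need not decrease at every step.

## 7. Computational complexity

A step of Algorithm 1 needs one column of $\nabla f$, one matrix-vector product and a rank-two inverse update. Like a step of dense COMET, it costs $O(d^2)$ beyond the gradient column. Table 1 compares the numbers of steps.

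| Row-column steps | Lower bound | Upper bound | Dependence on $\alpha$ |
|---|---|---|---|
| Gradient steps of size $1/M$ | $\Omega(dK^2)$ | $\tilde O(d^2K^2)$, as stated by Atzmon et al. | $\alpha^{-1}$ |
| Sufficient decrease, fixed $\theta$ | $\Omega(dK)$ | $\tilde O(dK)$, Algorithm 1 | $\alpha^{-1/2}$ |
| Any bounded path | $\Omega(d\sqrt K)$ | $\tilde O(d\sqrt K)$, existence | $\alpha^{-1/4}$ |

Table 1: Steps needed to reduce the gap by a constant factor on the instance of Section 4, with $r=1$ and large $K$. The last two upper bounds hold for every instance with bounded $L/\beta$, with the logarithms given in Theorems 2 and 3.

## 8. Summary

Updating one feature at a time within the initial sublevel set has a worst-case cost that is polynomial in $1/\alpha$. For bounded $L/\beta$, we determined this cost up to logarithms, in both $d$ and $K$, for sufficient-decrease methods and for bounded paths. We have not optimized the powers of $L/\beta$ and $\Lambda$ in Theorem 2. It remains open whether the $\alpha^{-1/4}$ bound can be attained by monotone paths, or by a method that computes only one gradient column per step.

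## References

Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333, 2016.

Y. Atzmon, U. Shalit and G. Chechik. Learning sparse metrics, one feature at a time. *JMLR Workshop and Conference Proceedings*, 44:30–48, 2015.

R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37, 2019.

S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95, 2003.

M. Erdogdu, A. Ozdaglar, P. Parrilo and N. D. Vanli. Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. arXiv:1807.04428, 2018.

R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

A. Han, B. Mishra, P. Jawanpuria and J. Gao. On Riemannian optimization over positive definite matrices with the Bures–Wasserstein geometry. arXiv:2106.00286, 2021.

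C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292, 2024.

Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. arXiv:1305.1922, 2013.

Y. Li, B. Mishra, P. Jawanpuria and C. Mostajeran. Optimization over covariance matrices with a parameterized metric. arXiv:2609.17089, 2026.

P. Richtárik and M. Takáč. On optimal probabilities in stochastic coordinate descent methods. arXiv:1310.3438, 2013.

G. Roberts and S. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society B*, 59, 1997.

R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

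Z. Wen, D. Goldfarb, S. Ma and K. Scheinberg. Row by row methods for semidefinite programming. Technical report, Columbia University, 2009.

## Appendix A. Distances between factors

Write $D_f(U,W)=f(U)-f(W)-\langle\nabla f(W),U-W\rangle$, and define $D_F$ in the same way. We use the standard inequalities

$$\tfrac\beta2\|U-W\|^2\le D_f(U,W)\le\tfrac L2\|U-W\|^2,\qquad \|\nabla f(U)-\nabla f(W)\|^2\le2L\,D_f(U,W).$$

For a PD matrix $X$ of any size, let $\Psi(X)=\operatorname{tr}(X-I)-\log\det X\ge0$. Then

$$\delta(W)=D_f(W,W^*)+\alpha\Psi(W^{*-1/2}WW^{*-1/2}).\tag{1}$$

Given PD matrices $W=V^\top V$ and $U$, let $T$ be the unique PD solution of $TWT=U$. Define

$$\Delta=U-W,\quad S=U+W,\quad \mu=\|S^{-1/2}\Delta S^{-1/2}\|,\quad R=V(T-I),\quad b=b(W,U)=\|R\|,$$

and let $J=\frac12F(W)+\frac12F(U)-F(S/2)$.

The number $b$ is the Bures distance: it is the least distance between square factors of $W$ and $U$. Indeed, every square factor of $U$ is $OVT$ with $O$ orthogonal, and $\operatorname{tr}(OVTV^\top)$ is largest at $O=I$.

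**Lemma 4.** *We have*

$$D_F(U,W)\ \ge\ 2J\ \ge\ \tfrac\beta4\|\Delta\|^2+\alpha\mu^2\ \ge\ \omega b^2,\qquad\text{and}\qquad\|R^\top R\|^2\le2\|\Delta\|^2 .$$

**Proof.** The first inequality follows by bounding $F(S/2)$ below by the tangent at $W$. For the second, $f$ contributes at least $\frac\beta4\|\Delta\|^2$ to $2J$. With $X=S^{-1/2}\Delta S^{-1/2}$, the barrier contributes $-\alpha\log\det(I-X^2)\ge\alpha\mu^2$.

For the third, by the AM–GM inequality it suffices to show $b^2\le\|\Delta\|\mu$. In an eigenbasis of $T$, with eigenvalues $t_i>0$, we have $U_{ii}=t_i^2W_{ii}$. Hence

$$b^2=\sum_i(t_i-1)^2W_{ii}\le\sum_i\Delta_{ii}^2/S_{ii}=:y .$$

Let $Y=\operatorname{diag}(\Delta_{ii}/S_{ii})$ in this basis, so that $\langle Y,\Delta\rangle=\operatorname{tr}(YSY)=y$. Now pass to an eigenbasis of $S$, with eigenvalues $s_i$. There $y=\sum_{ij}Y_{ij}^2\frac{s_i+s_j}2\ge\sum_{ij}Y_{ij}^2\sqrt{s_is_j}$. Two applications of Cauchy–Schwarz give

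$$y^2=\langle Y,\Delta\rangle^2\le y\sum_{ij}\frac{\Delta_{ij}^2}{\sqrt{s_is_j}}\le y\,\|\Delta\|\,\mu .$$

For the last inequality, put $\tilde R=V(T+I)$. Then $\Delta=\frac12(\tilde R^\top R+R^\top\tilde R)$, the matrix $R\tilde R^\top$ is symmetric, and $\tilde R\tilde R^\top\succeq RR^\top$. Therefore

$$2\|\Delta\|^2=\operatorname{tr}(\tilde R\tilde R^\top RR^\top)+\|R\tilde R^\top\|^2\ge\|R^\top R\|^2.\qquad\blacksquare$$

## Appendix B. Proof of the lower bounds

**Proof of Theorem 1.** Put $X_t=W^{*-1/2}W_tW^{*-1/2}$ and $p_t=u^\top X_tu=u^\top W_tu/s$. By assumption $p_0\le1/4$. Strong convexity gives $\delta(W_N)\ge\frac\alpha2(1-p_N)^2$, so $p_N\ge1/2$. Thus $p$ must increase by at least $1/4$.

In every case the path is bounded, so (1) gives $\Psi(X_t)\le r$. Since $x-1-\log x\ge(\sqrt x-1)^2$, we get $0\prec X_t\preceq4rI$.

*Unchanged entries restrict progress.* For a nonempty set $A$ of features, the vector $W^{*1/2}\mathbf 1_A$ is a positive multiple of $u+w_A$, where

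$$w_A\perp u,\qquad\|w_A\|^2=\frac{d-|A|}{|A|\,\chi}.$$

If $W_t$ and $W_{t'}$ agree on $A\times A'$, then $(u+w_A)^\top(X_{t'}-X_t)(u+w_{A'})=0$. Whenever $\|w_A\|,\|w_{A'}\|\le w\le1$, expanding this identity gives

$$|p_{t'}-p_t|\le3w\,\|X_{t'}-X_t\|_{\rm op}.\tag{2}$$

(a) Split the path into batches of $\lfloor d/2\rfloor$ steps, the last possibly shorter. In each batch, let $A=A'$ be the untouched features. Then (2) holds with $w=\chi^{-1/2}$, so a batch changes $p$ by at most $12r/\sqrt\chi$. At least $\sqrt\chi/(48r)$ batches are needed.

(b) Let $J_t$ and $\mu_t$ refer to the pair $W_t,W_{t+1}$. Sufficient decrease gives $J_t\le(F(W_t)-F(W_{t+1}))/\theta$. By Lemma 4, $\sum_t\mu_t^2\le2r/\theta$. The quantity $\mu$ is invariant under a common congruence, so $\|X_{t+1}-X_t\|_{\rm op}\le8r\mu_t$. By (2) and Cauchy–Schwarz,

$$\tfrac1{16}\le N\cdot9w^2\cdot128r^3/\theta .\tag{3}$$

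A single step leaves $d-1$ features untouched, so we may take $w^2=1/((d-1)\chi)$.

(c) The restriction of $uu^\top$ to one row and column has norm at most $\sqrt{2/d}$. The decrease assumption gives $\sum_t\|W_{t+1}-W_t\|^2\le8r\kappa^2$. Hence $s^2/16\le N(2/d)\,8r\kappa^2$.

Finally, if a step leaves the entry $(i,j)$ unchanged, use $A=\{i\}$, $A'=\{j\}$ and $w^2=(d-1)/\chi$. If $w>1$, the claims follow from $N\ge1$. Otherwise (2) gives $1/4\le12rwN$ for bounded paths, and (3) gives the claim for sufficient decrease. $\blacksquare$

## Appendix C. Convergence proofs

Three lemmas precede the proof of Theorem 2. The first describes one step. The second shows that progress is fast unless $\nabla f$ has a large negative part. The third shows that a large negative part forces $\nabla f$ to change soon.

Throughout, $\eta G\le1/32$ and $\rho=\eta/d$. For $W=V^\top V\in\mathcal L$ and a feature $k$, put $Z=\nabla f(W)$, $z=Ze_k$ and $h=V^{-\top}e_k$. On the half-space $1+h^\top v>0$, define

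$$m_k(v)=2\langle Vz,v\rangle+\|v\|^2/\eta-2\alpha\log(1+h^\top v).$$

Let $\gamma_k=-\min m_k$ and $\Gamma(W)=\sum_k\gamma_k$. These do not depend on the choice of $V$.

**Lemma 5 (One step).** *Let $v$ minimize $m_k$, and put $V^+=V+ve_k^\top$. The update of Algorithm 1 is $W^+=V^{+\top}V^+\succ0$, and:*

*(i) $F(W)-F(W^+)\ge\gamma_k\ge\|v\|^2/\eta$.*

*(ii) The step has $1$-sufficient decrease.*

*(iii) If every feature was drawn during the last $n$ steps, the current iterate satisfies $W\succeq\frac{\eta\alpha}{dn}I$.*

**Proof.** Stationarity gives $v=\eta(\alpha h/\tau-Vz)$, where $\tau=1+h^\top v>0$. Since $\|h\|^2=\sigma$ and $h^\top Vz=z_k$, we obtain $\tau^2=\zeta\tau+\eta\alpha\sigma$. So $\tau$ is as in the algorithm, and $0<\zeta<\tau$.

Now $V^+=VP+(\eta\alpha/\tau)he_k^\top$ and $(VP)^\top h=\zeta e_k$. Expanding gives $W^+=P^\top WP+\nu e_ke_k^\top$, with $\eta\alpha\le\nu\le2\eta\alpha$. Also $\det V^+=\tau\det V\neq0$.

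(i) We have $\|P\|_{\rm op}\le2$ and $\eta\alpha\le B$, so $\|W^+\|_{\rm op}\le6B$. Hence $\Delta=W^+-W=V^\top ve_k^\top+e_kv^\top V^+$ satisfies $\|\Delta\|^2\le12B\|v\|^2$. Moreover $\langle Z,\Delta\rangle=2\langle Vz,v\rangle+Z_{kk}\|v\|^2$. Smoothness then gives $F(W^+)-F(W)\le m_k(v)=-\gamma_k$. Strong convexity of $m_k$ and $m_k(0)=0$ give $\gamma_k\ge\|v\|^2/\eta$.

(ii) Since $(V^+)^{-\top}e_k=h/\tau$, we have $(W^+)^{-1}_{kk}=\sigma/\tau^2\le1/(\eta\alpha)$. Therefore

$$\begin{aligned}\langle\nabla f(W^+),-\Delta\rangle&\ge-2\langle Vz,v\rangle-G\|v\|^2,\\ \langle-\alpha(W^+)^{-1},-\Delta\rangle&=2\alpha\langle h/\tau,v\rangle-(\alpha\sigma/\tau^2)\|v\|^2.\end{aligned}$$

The sum is at least $(2/\eta-G-1/\eta)\|v\|^2\ge0$. So $W^+$ minimizes $F$ on the segment from $W$ to $W^+$, which implies (ii).

(iii) For any $y$ we have $y_j=(Py)_j+\eta z_jy_k$. Thus

$$(W^+)^{-1}_{jj}=\max_y\big[2y_j-(Py)^\top W(Py)-\nu y_k^2\big]\le W^{-1}_{jj}+\frac{\eta^2z_j^2}\nu\le W^{-1}_{jj}+\frac1{\eta\alpha}.$$

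Drawing $j$ resets this entry to at most $1/(\eta\alpha)$, as shown in (ii). Hence $\operatorname{tr}W^{-1}\le dn/(\eta\alpha)$. $\blacksquare$

We measure the negative part of the gradient by $H(W)=\operatorname{tr}(Z_-^3)$.

**Lemma 6 (Comparison).** *For $W\in\mathcal L$, $U\succ0$, $0<a\le1/\eta$ and $a'>0$,*

$$F(W)-F(U)+\tfrac12D_f(U,W)\le\frac{\Gamma(W)}{\eta a}+(a+a')\,b(W,U)^2+\frac{2H(W)}{\beta a'} .$$

**Proof.** Put $t=\eta a\le1$, and evaluate $m_k$ at $tRe_k$. The logarithm becomes $\log(1-t+tT_{kk})\ge t\log T_{kk}$. Hadamard's inequality gives $2\sum_k\log T_{kk}\ge\log\det U-\log\det W$. Summing over $k$,

$$-\Gamma(W)/t\le2\langle VZ,R\rangle+ab^2-\alpha(\log\det U-\log\det W).$$

Since $\Delta=U-W=V^\top R+R^\top V+R^\top R$,

$$2\langle VZ,R\rangle=f(U)-f(W)-D_f(U,W)-\langle Z,R^\top R\rangle .$$

Finally $\|(Z+a'I)_-\|^2\le H/a'$, so Lemma 4 gives

$$-\langle Z,R^\top R\rangle\le a'b^2+\sqrt{2H/a'}\,\|\Delta\|\le a'b^2+\frac{2H}{\beta a'}+\frac\beta4\|\Delta\|^2 .$$

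The last term is at most $\frac12D_f(U,W)$. $\blacksquare$

From now on, a subscript $t$ denotes evaluation at the iterate $W_t$. If $c_i$ are the eigenvalues of $(Z_s)_-$, define

$$I_s(a)=\sum_{c_i>a}(c_i-a),\qquad S_s(a)=\sum_{c_i>a}c_i^2 .$$

**Lemma 7 (Escape).** *Let $0<a\le G$, $\lambda>0$ and $(1+\rho a)^{2N}\ge2B/\lambda$. If $W_s\succeq\lambda I$, then, conditionally on the first $s$ draws,*

$$I_s(a)\le16\rho\sum_{t=s}^{s+N-1}\mathbb E\|Z_t-Z_s\|^2+576\,\rho N\eta G\,S_s(a).$$

**Proof.** Put $Q=Z_s+aI$, and let $m$ be its number of negative eigenvalues. We may assume $m\ge1$. Let $\mathbb B$ be the spectral-norm unit ball of $\mathbb R^{d\times m}$, and define

$$\Phi(Y)=\tfrac12\operatorname{tr}(Y^\top QY)+G\operatorname{dist}(Y,\mathbb B)^2,$$

where the distance is in Frobenius norm. Its gradient is $\nabla\Phi=QY+M$, with $M=2G(Y-\operatorname{proj}_{\mathbb B}Y)$, and is $4G$-Lipschitz. Our potential is

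$$\varphi_t=\min\{\Phi(Y):YY^\top\preceq A_t\},\qquad A_t=(1+\rho a)^{-2(t-s)}W_t/\lambda .$$

Since $A_s\succeq I$, orthonormal eigenvectors for the negative eigenvalues of $Q$ give $\varphi_s\le-I_s(a)/2$. Since $A_{s+N}\preceq I/2$, we always have $\varphi_{s+N}\ge-I_s(a)/4$. So the potential rises by at least $I_s(a)/4$, and it remains to bound its expected increments.

Let $Y=\sum_i\sigma_iu_iv_i^\top$ be a minimizer at time $t$, in singular value form with $\sigma_i>0$. Decreasing a singular value preserves feasibility, so

$$u_i^\top\nabla\Phi\,v_i=\sigma_i\,u_i^\top Qu_i+2G(\sigma_i-1)_+\le0 .$$

As $Q\succeq-GI$, this forces $\sigma_i\le2$, and then $2G(\sigma_i-1)_+\le2u_i^\top Q_-u_i$. Since $M=\sum_i2G(\sigma_i-1)_+u_iv_i^\top$, we conclude that

$$\|Y\|_{\rm op}\le2,\qquad\langle\nabla\Phi,M\rangle\le0,\qquad\|M\|^2\le4S_s(a),\qquad a^2\|Y\|^2\le4a^2m\le4S_s(a).$$

Because $W_{t+1}\succeq P^\top W_tP$, the matrix $Y'=P^\top Y/(1+\rho a)$ is feasible at time $t+1$. Write

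$$Y'=Y-\frac{\Xi}{1+\rho a},\qquad\Xi=\rho aY+\eta e_ke_k^\top Z_tY .$$

With $E=Z_t-Z_s$, we have $Z_tY=\nabla\Phi-M+EY-aY$. Averaging over $k$ gives

$$\mathbb E_k\Xi=\rho(\nabla\Phi-M+EY),$$

$$\mathbb E_k\|\Xi\|^2\le2\rho^2a^2\|Y\|^2+2\rho\eta\|Z_tY\|^2\le\rho\eta\big(8\|\nabla\Phi\|^2+32\|E\|^2+72S_s(a)\big).$$

In particular, $-\langle\nabla\Phi,\mathbb E_k\Xi\rangle\le\rho(-\frac12\|\nabla\Phi\|^2+2\|E\|^2)$. By smoothness of $\Phi$ and $\eta G\le1/32$,

$$\mathbb E_k\varphi_{t+1}-\varphi_t\le\frac{-\langle\nabla\Phi,\mathbb E_k\Xi\rangle+2G\,\mathbb E_k\|\Xi\|^2}{1+\rho a}\le\rho\big(4\|E\|^2+144\,\eta G\,S_s(a)\big).$$

Summing over $t$ proves the lemma. $\blacksquare$

**Proof of Theorem 2.** Take $C_0\ge32$. Lemma 5 shows that the path has $1$-sufficient decrease and stays in $\mathcal L$. Until $C_0$ is fixed in Step 4, implicit constants do not depend on it.

*Parameters.* Set

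$$n=\lceil d\log(256\,dKL/\beta)\rceil,\qquad\lambda=\frac{\eta\alpha}{dn},\qquad\Theta=C_0\Lambda^2L/\beta .$$

Use the scales $a=g/2,g/4,\dots,a_{\min}$, stopping at the first one that is at most $\beta\omega/(512L)$. There are $O(\Lambda)$ scales. For each, let $N_a=\lceil\log(2B/\lambda)/(\rho a)\rceil$, which satisfies the hypothesis of Lemma 7. Since $\eta\alpha\le B$ and $BG/\alpha\le K^2$, we have $1\le\rho aN_a\lesssim\Lambda$. In particular $N_a\ge d$.

To keep all sums finite, fix $x\in(0,1)$ with $x^{N_a}\ge1/2$ for every scale, and write $\overline X=\sum_{t\ge0}x^t\,\mathbb EX_t$.

*Step 1: reduction to the negative part.* Apply Lemma 6 with $U=W^*$ and $a=a'=\omega/4$. Lemma 4 gives $\omega b(W_t,W^*)^2\le\delta_t$, so $\omega\delta_t\le8\Gamma_t/\eta+16H_t/\beta$. By Lemma 5(i), $\mathbb E\Gamma_t\le d\,\mathbb E(\delta_t-\delta_{t+1})$. Hence

$$\omega\overline\delta\le8\delta_0/\rho+16\overline H/\beta .\tag{4}$$

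*Step 2: localization.* Fix a scale $a$. Put $N=N_a$ and $\mathcal D_s=\mathbb E(\delta_s-\delta_{s+N})$. Follow the factors $V_{t+1}=V_t+ve_k^\top$ of Lemma 5. The conditional mean of an increment has squared norm $\frac1d\mathbb E_k\|v\|^2$.

Split $V_t-V_s$ into the sum of these means and a martingale. For $s\le t\le s+N$, Cauchy–Schwarz for the first part, orthogonality for the second, and Lemma 5(i) give

$$\mathbb E\,b(W_t,W_s)^2\le\mathbb E\|V_t-V_s\|^2\le2(N/d+1)\eta\mathcal D_s\le4N\rho\mathcal D_s .$$

Lemma 6 with $W=W_t$, $U=W_s$ and $a'=\Theta a$ gives

$$\frac{\|Z_t-Z_s\|^2}{4L}\le\delta_s-\delta_t+\frac{\Gamma_t}{\eta a}+2\Theta a\,b(W_t,W_s)^2+\frac{2H_t}{\beta\Theta a}.$$

Summing over the window,

$$\sum_{t=s}^{s+N-1}\mathbb E\|Z_t-Z_s\|^2\lesssim L\Theta\Lambda N\mathcal D_s+\frac L{\beta\Theta a}\sum_{t=s}^{s+N-1}\mathbb EH_t .$$

*Step 3: one scale.* Call time $s$ *good* if $s\ge n$ and every feature was drawn in the preceding $n$ steps. At a good time, $W_s\succeq\lambda I$ by Lemma 5(iii). Insert the last display into Lemma 7, multiply by $a^2x^s$, and sum over $s$. Using $\sum_s\mathcal D_s\le N\delta_0$ and $x^{N}\ge1/2$, we obtain

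$$\overline{\mathbf 1_{\rm good}\,a^2I(a)}\lesssim\frac{L\Theta\Lambda^3\delta_0}\rho+\frac{L\Lambda}{\beta\Theta}\overline H+\Lambda\eta G\,\overline{aS(a)} .\tag{5}$$

*Step 4: all scales.* Since $\nabla f(W^*)\succ0$, equation (1) gives

$$\|(Z_s)_-\|^2\le\|Z_s-\nabla f(W^*)\|^2\le2L\delta_s .$$

For each $c_i\ge2a_{\min}$, some scale lies in $(c_i/4,c_i/2]$. Consequently

$$H_s\le32\sum_aa^2I_s(a)+\frac{\beta\omega}{128}\delta_s,\qquad\sum_aaS_s(a)\le2H_s .$$

At times that are not good, we use $H_s\le2GL\delta_s$. The times $s<n$ contribute at most $2GLn\delta_0\lesssim L\Lambda\delta_0/\rho$ to $\overline H$. For $s\ge n$, the event that $s$ is not good is independent of $\delta_{s-n}$, and its probability is at most $de^{-n/d}\le\beta/(256LK)$. Since $\delta_s\le\delta_{s-n}$, these times contribute at most $\beta\omega\overline\delta/128$.

Summing (5) over the scales now gives, for an absolute constant $C$,

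$$\overline H\le\frac{CL\Theta\Lambda^4\delta_0}\rho+C\Big(\frac{L\Lambda^2}{\beta\Theta}+\Lambda\eta G\Big)\overline H+\frac{\beta\omega}{64}\overline\delta .$$

The expression in parentheses equals $2/C_0$. Fix $C_0=\max(32,4C)$. Then $\overline H\le2CL\Theta\Lambda^4\delta_0/\rho+\beta\omega\overline\delta/32$.

*Step 5: conclusion.* Substitute this into (4), use $1/(\rho\omega)=C_0\Lambda dK$, and let $x\uparrow1$. We get

$$\sum_{t\ge0}\mathbb E\delta_t\le A\delta_0,\qquad A\lesssim dK(L/\beta)^2\Lambda^7 .$$

As $\delta_t$ is nonincreasing, $\mathbb E\delta_{\lceil2A\rceil}\le\delta_0/2$. The argument applies with the same constants from every starting point in $\mathcal L$, so the Markov property completes the proof. $\blacksquare$

## Appendix D. Constructing short paths

We first bound how far one pass over the features must rise above its starting value.

**Lemma 8 (One sweep).** *Let $W,U\in\mathcal L$ with $F(U)\le F(W)$. There is a row-column path of $d$ steps from $W$ to $U$ on which every matrix $W'$ after the first satisfies*

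$$F(W')\le F(W)-\frac{F(W)-F(U)}d+3K\,D_F(U,W).$$

**Proof.** Use the notation of Appendix A, with $Z=\nabla f(W)$. For a set $A$ of features, let $R_A$ keep the columns of $R$ in $A$ and be zero elsewhere. Put $V_A=V+R_A$ and $W_A=V_A^\top V_A$. Then $\det V_A=\det V\det T_{AA}$, so $W_A\succ0$. Adding one feature to $A$ is a row-column step, and the full set gives $U$.

With $\xi_k=2\langle VZe_k,Re_k\rangle-2\alpha(T_{kk}-1)$, direct expansion gives

$$F(W_A)-F(W)=\sum_{k\in A}\xi_k+\langle Z,R_A^\top R_A\rangle+D_f(W_A,W)+2\alpha\Psi(T_{AA}).\tag{6}$$

The second term has absolute value at most $gb^2$.

For the third term, each column of $V_A$ comes from $V$ or $VT$, so $\|V_A\|_{\rm op}^2\le2B$. Thus $\|W_A-W\|\le(1+\sqrt2)\sqrt B\,b$, and the term is at most $3LBb^2$.

For the fourth term, Fischer's inequality gives $\Psi(T_{AA})\le\Psi(T)$. Also

$$2\operatorname{tr}T\le d+\|W^{1/2}TW^{-1/2}\|^2=d+\operatorname{tr}(W^{-1}U).$$

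Hence $2\alpha\Psi(T)\le\alpha\Psi(W^{-1/2}UW^{-1/2})\le D_F(U,W)$.

For the first term, (6) applied to the full set gives $\sum_k\xi_k\le F(U)-F(W)+gb^2$. Visit the features in increasing order of $\xi_k$. Every nonempty prefix $A$ then satisfies

$$\sum_{k\in A}\xi_k\le\frac{|A|}d\sum_k\xi_k\le\frac{F(U)-F(W)}d+gb^2 .$$

By Lemma 4, the error terms total at most $2Gb^2+D_F(U,W)\le3K\,D_F(U,W)$. $\blacksquare$

**Proof of Theorem 3.** Assume $\delta_0=\delta(W_0)>0$. Put $W(t)=(1-t)W_0+tW^*$, $\phi(t)=F(W(t))$ and $p=-\phi'$. The function $p$ is continuous and nonincreasing, with $p(1)=0$. Convexity gives, for $0\le t\le t'\le1$,

$$\phi(0)-\phi(t)\ge t\max(p(t),\delta_0),\qquad D_F(W(t'),W(t))\le(t'-t)(p(t)-p(t')).\tag{7}$$

We cut the segment into pieces and cross each piece by Lemma 8.

*The first piece.* Let $L'=L+4\alpha\|W_0^{-1}\|_{\rm op}^2$ and $t_1=\beta/(3dKL')\le1/2$. On $[0,1/2]$ we have $W(t)\succeq W_0/2$. Also $\|W^*-W_0\|^2\le2\delta_0/\beta$. Hence

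$$3K\,D_F(W(t_1),W_0)\le3Kt_1^2L'\delta_0/\beta=t_1\delta_0/d\le(\phi(0)-\phi(t_1))/d .$$

So the sweep from $W_0$ to $W(t_1)$ stays in $\mathcal L$.

*The remaining pieces.* Put $\varepsilon=(6K)^{-1/2}$. From $t\ge t_1$, move to the largest $t'\le1$ such that

$$t'\le(1+\varepsilon)t\qquad\text{and}\qquad p(t')+\delta_0\ge\frac{p(t)+\delta_0}{1+\varepsilon}.$$

By (7),

$$3K\,D_F(W(t'),W(t))\le3K\varepsilon^2t\,(p(t)+\delta_0)\le\phi(0)-\phi(t),$$

so this sweep also stays in $\mathcal L$.

Every such piece except the last either multiplies $t$ by $1+\varepsilon$ or divides $p+\delta_0$ by $1+\varepsilon$. By (7), $p(t_1)\le\delta_0/t_1$. There are therefore $O(\sqrt K\log(2/t_1))$ pieces, and each takes $d$ steps. $\blacksquare$
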